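# Sharp rates for the integrated periodogram under Devroye and exponential inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the integrated power spectrum of a bounded, centred, stationary real process can be estimated from $n$ observations when only a concentration inequality, with given constants, is known. The worst-case error is of order $\log n/\sqrt n$ under the Devroye inequality and of order $\log\log n/\sqrt n$ under the exponential inequality. The integrated periodogram attains these rates uniformly in the frequency, and no estimator does better, even at the single frequency $\pi/2$. Both rates are cases of one formula, valid for a general growth of moments. For processes with a trivial tail and a sufficiently fast coupling, the logarithms disappear.

**Keywords:** concentration inequalities, periodogram, quadratic forms, minimax rates, coupling.

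**Mathematical subject classification:** 60E15, 62M15, 60G10, 37A50.

## 1 Introduction

Concentration inequalities are meant for statistics which are not sums. The first example proposed by Collet [6] is the integrated periodogram of a centred stationary real process $(X_j)$,
$$W_n(u)=\int_0^u\frac1n\Big|\sum_{j=1}^ne^{-ijs}X_j\Big|^2ds=u\,\hat r(0)+2\sum_{k=1}^{n-1}\hat r(k)\frac{\sin ku}{k},$$
where $\hat r(k)=n^{-1}\sum_{j=1}^{n-k}X_jX_{j+k}$. With $r(k)=\mathbf E(X_0X_k)$, its target and its error are
$$W(u)=u\,r(0)+2\sum_{k\ge1}r(k)\frac{\sin ku}{k},\qquad I_n=\sup_{u\in[0,2\pi]}|W_n(u)-W(u)| .$$

In the classical theory $I_n$ is of order $1/\sqrt n$. The bounds obtained from concentration inequalities are larger. We ask whether this loss comes from the proofs or from the inequalities themselves: how much does a concentration inequality say about the spectrum?

For a function $K$ on $[-1,1]^N$, let $\mathrm{Lip}_j(K)$ be its Lipschitz constant in the $j$-th variable, uniformly in the other variables. Put $L(K)^2=\sum_j\mathrm{Lip}_j(K)^2$ and $\mathcal K=K(X_1,\dots,X_N)$. The following definitions allow us to treat all the usual inequalities together.

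**Definition 1.1.** *A profile is a nondecreasing function $H:[2,\infty)\to[1,\infty]$ with $H(2)<\infty$. The class $\mathcal C(H)$ consists of the stationary processes with $\mathbf E(X_0)=0$ and $|X_0|\le1$ such that, for all $N$, all $K$ with $L(K)<\infty$ and all $p\ge2$ with $H(p)<\infty$,*
$$\|\mathcal K-\mathbf E(\mathcal K)\|_p\le\sqrt p\,H(p)\,L(K).\tag{1}$$

**Definition 1.2.** *For $n\ge16$, the loss of the profile $H$ is*
$$\Lambda_n(H)=\log\log n+\inf_{p\ge2}\Big(\log H(p)+\frac{\log n}{p}\Big).$$

Our main result (Theorems 2.2 and 3.4) is that, for every profile and all large $n$,
$$c\,\frac{\Lambda_n(H)}{\sqrt n}\le\inf_{\widehat W}\sup_{X\in\mathcal C(H)}\mathbf E\big|\widehat W-W(\pi/2)\big|\le\sup_{X\in\mathcal C(H)}\|I_n\|_2\le C\,\frac{\Lambda_n(H)}{\sqrt n}.$$
The infimum is over all measurable functions $\widehat W$ of $X_1,\dots,X_n$. The constant $c>0$ is absolute, and $C$ depends only on $H(2)$. Here are some comments on this formula.

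i) The Devroye inequality $\mathbf{Var}(\mathcal K)\le CL(K)^2$ corresponds to $H(p)=\infty$ for $p>2$. Then $\Lambda_n\asymp\log n$. A moment inequality of any fixed order gives the same rate.

ii) The exponential inequality $\mathbf E(e^{\mathcal K-\mathbf E(\mathcal K)})\le C_1e^{C_2L(K)^2}$ is equivalent to (1) with $H$ bounded, by the moment characterisation of subgaussian variables. Then $\Lambda_n\asymp\log\log n$. So Gaussian concentration does not give the classical rate.

iii) Intermediate rates occur. If $H(p)=\exp(p^b)$ with $b>0$, then $\Lambda_n\asymp(\log n)^{b/(1+b)}$.

iv) The processes used in the lower bound depend on $n$. However, for any sequence $\omega_n=o(\Lambda_n)$, a single mixing process in $\mathcal C(H)$ violates $\mathbf E(I_n)=O(\omega_n/\sqrt n)$ (Corollary 3.5).

v) The coupling hypothesis from which [6] derives the exponential inequality does give the rate $1/\sqrt n$, when the tail is trivial (Theorem 4.1). For this problem, information is lost in passing from the coupling to the inequality.

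The rate $1/\sqrt n$ goes back to Grenander and Rosenblatt [8] for linear processes; see Dahlhaus [7] for conditions on cumulants. Bardet, Doukhan and León [2] treat weakly dependent processes and test functions in Sobolev spaces of index larger than $1/2$, which excludes indicators of intervals.

Using the Devroye inequality, Chazottes, Collet and Schmitt [4] obtained $\|I_n\|_2=O((\log n)^{2/3}n^{-1/3})$ for a class of non-uniformly hyperbolic systems. Using the exponential inequality, Chazottes and Gouëzel [5] obtained a deviation bound around the level $(\log n)^{3/2}/\sqrt n$ for Young towers with exponential tails. We know of no earlier lower bound showing that a loss is necessary. The upper bound $\log n/\sqrt n$ turns out to be elementary, and the point in i) is that it cannot be improved.

Adamczak [1] proved the Hanson–Wright inequality for quadratic forms under concentration for convex functions that are Lipschitz in the Euclidean norm. Theorem 3.2 below finds what replaces the corresponding variance bound under the exponential inequality, for Toeplitz forms with lags at most $n^{1/4}$.

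In the next section we prove the upper bound. Section 3 contains the lower bounds. In the last section we turn to couplings and to dynamical systems.

## 2 A truncation argument

In Sections 2 and 3, unless stated otherwise, $C$ depends only on $H(2)$, while $c>0$ and $n_0$ are absolute constants. We write $h(p)=\sqrt p\,H(p)$ and $\Delta(k)=\hat r(k)-\mathbf E(\hat r(k))$.

Let $X\in\mathcal C(H)$. Every Lipschitz constant of $\hat r(k)$ is at most $2/n$, so
$$\|\Delta(k)\|_2\le C/\sqrt n.\tag{2}$$
Applied to linear functions, (1) shows that $X$ has a spectral density bounded by $2H(2)^2$. Hence $\sum_kr(k)^2\le C$. Since $\mathbf E(\hat r(k))=(1-k/n)r(k)$, the Schwarz inequality gives
$$\sup_u|\mathbf E(W_n(u))-W(u)|\le\frac2n\sum_{k=1}^{n-1}|r(k)|+2\sum_{k\ge n}\frac{|r(k)|}k\le\frac C{\sqrt n}.\tag{3}$$

Summing (2) with the weights $1/k$ already gives $\|I_n\|_2\le C\log n/\sqrt n$. To do better we must treat the large lags together. For $a=(a_1,\dots,a_{n-1})$, let
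$$Q_a(x)=\sum_{1\le i<j\le n}a_{j-i}\,x_ix_j,\qquad \mathcal Q_a=Q_a(X_1,\dots,X_n)=n\sum_ka_k\hat r(k).$$
The partial derivatives $\partial_iQ_a$ are linear forms whose coefficient vectors have Euclidean norm at most $\sqrt2\|a\|_2$. Therefore
$$\|\partial_iQ_a(X)\|_p\le\sqrt2\,h(p)\|a\|_2.\tag{4}$$

As in [1], we replace a quadratic form by a Lipschitz function which agrees with it on a convex set where the gradient is small.

**Lemma 2.1.** *Let $X\in\mathcal C(H)$, $n\ge2$ and $p,q\ge2$. Let $\mathcal A\subset\mathbf R^{n-1}$ be a set of at most $N$ vectors of Euclidean norm at most $\alpha>0$. Then*
$$\Big\|\max_{a\in\mathcal A}|\mathcal Q_a-\mathbf E(\mathcal Q_a)|\Big\|_2\le3\alpha\sqrt n\;h(p)h(q)\,N^{1/p+1/q}\,n^{4/p}.$$

**Proof.** We may assume that $h(p)$ and $h(q)$ are finite. Put $\lambda=\sqrt2\,\alpha h(p)(Nn^4)^{1/p}$ and
$$\Omega=\{x\in[-1,1]^n:\ |\partial_iQ_a(x)|\le\lambda\text{ for all }i\text{ and all }a\in\mathcal A\}.$$
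By (4) and Markov's inequality, $(X_1,\dots,X_n)\notin\Omega$ with probability at most $n^{-3}$.

The set $\Omega$ is convex and contains $0$, so each $Q_a$ is $\lambda$-Lipschitz on $\Omega$ for the $\ell^1$ norm. Moreover $|Q_a|\le\alpha n^{3/2}$ on the whole cube. Extend the restriction of $Q_a$ to $\Omega$ to a function $K_a$ on the cube with the same Lipschitz constant and the same bound. Then $L(K_a)\le\lambda\sqrt n$, and (1) gives
$$\Big\|\max_a|\mathcal K_a-\mathbf E(\mathcal K_a)|\Big\|_q\le N^{1/q}h(q)\lambda\sqrt n .$$
On the other hand $\|\max_a|\mathcal Q_a-\mathcal K_a|\|_2\le2\alpha n^{3/2}n^{-3/2}=2\alpha$, and the expectations also differ by at most $2\alpha$. The norm to be estimated is therefore at most $N^{1/q}h(q)\lambda\sqrt n+4\alpha$. The result follows since $h\ge\sqrt2$. □

**Theorem 2.2.** *For any profile $H$, any $X\in\mathcal C(H)$ and any $n\ge16$,*
$$\|I_n\|_2\le C\,\Lambda_n(H)/\sqrt n .$$

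**Proof.** Since $H$ is nondecreasing, we can choose $p\in[2,\log n]$ such that $\log H(p)+(\log n)/p$ exceeds the infimum in Definition 1.2 by at most $2$. Let $R=\lceil h(p)^4n^{16/p}\rceil$. Then $1+\log R\le C\Lambda_n(H)$.

By (3),
$$I_n\le\frac C{\sqrt n}+2\pi|\Delta(0)|+2\sum_{1\le k\le\min(R,n-1)}\frac{|\Delta(k)|}k+2\sup_u|S(u)|,$$
where
$$S(u)=\sum_{R<k<n}\Delta(k)\frac{\sin ku}k .$$
By (2), the first three terms have $L^2$ norm at most $C(1+\log R)/\sqrt n$.

Since $|S'|\le2n$, replacing the supremum by the maximum over the points $2\pi l/n^2$, $1\le l\le n^2$, costs at most $4\pi/n$. For each $u$, the coefficients $(\sin ku)/k$, $k>R$, have Euclidean norm at most $R^{-1/2}$. Lemma 2.1 with $N=n^2$ and $q=p$ gives
$$\big\|\sup_u|S(u)|\big\|_2\le\frac{3h(p)^2n^{8/p}}{\sqrt{Rn}}+\frac{4\pi}n\le\frac C{\sqrt n}.\qquad\square$$

## 3 A slowly varying perturbation

The idea of the lower bound is as follows. A signal with memory of length $n$ cannot have its mean estimated consistently from $n$ observations. If the signal acts with mean absolute strength $n^{-1/2}$, it does not destroy concentration. We let it act just before each occurrence of a prescribed pattern of length $m$. Its mean then shifts $m$ covariances by about $n^{-1/2}$ each, with prescribed signs, and shifts $W(\pi/2)$ by about $\log m/\sqrt n$. The profile determines how long the pattern can be.

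We will use the inequality
$$\Big\|\sum_iD_i\Big\|_p^2\le(p-1)\sum_i\|D_i\|_p^2,\qquad p\ge2,\tag{5}$$
valid for martingale differences [12]. In particular, suppose that $\mathcal K$ is a bounded function of finitely many independent variables, and that $\mathcal K^{(i)}$ is obtained by resampling the $i$-th one. Then
$$\|\mathcal K-\mathbf E(\mathcal K)\|_p^2\le p\sum_i\|\mathcal K-\mathcal K^{(i)}\|_p^2.\tag{6}$$

For a square summable sequence $a=(a_k)_{k\ge0}$, put $r_a=\sum_ka_kr(k)$ and
$$\mathcal R_n(a,H)=\inf_{\widehat\theta}\sup_{X\in\mathcal C(H)}\mathbf E\big|\widehat\theta(X_1,\dots,X_n)-r_a\big| .$$

**Lemma 3.1.** *Let $H$ be a profile and $A\ge1$. Let $(\xi_j,\zeta_j)$ be a centred stationary process in $[-1,1]^2$ which satisfies (1) with $AH$ in place of $H$, for the $\ell^1$ norm on $\mathbf R^2$. Assume that $\mathbf E|\zeta_0|\le n^{-1/2}$, and let $\gamma(k)=\mathbf E\big(\zeta_0(\xi_k+\xi_{-k})\big)$. Then for every square summable $a$,*
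$$\mathcal R_n(a,H)\ge cA^{-2}\Big|\sum_{k\ge0}a_k\gamma(k)\Big| .$$

**Proof.** Let $\theta=\pm1/4$. Let $(\eta_i)$ be independent Gaussian variables with mean $\theta/\sqrt n$ and variance one, independent of $(\xi,\zeta)$. Define
$$G_j=\frac1{\sqrt n}\sum_{i=1}^n\eta_{j+i},\qquad X_j^\theta=\kappa\,(\xi_j+\zeta_j\sin G_j),\qquad\kappa=\frac1{A+2}.$$
The process $X^\theta$ is stationary, centred and bounded by one.

We first check that $X^\theta\in\mathcal C(H)$. Let $K$ be a function of any number of variables. Given $\eta$, the variable $\mathcal K$ is a function of $(\xi,\zeta)$ with Lipschitz constants at most $\kappa\,\mathrm{Lip}_j(K)$. Hence
$$\|\mathcal K-\mathbf E(\mathcal K|\eta)\|_p\le\kappa A\,h(p)L(K).$$
The function $\Phi(\eta)=\mathbf E(\mathcal K|\eta)$ depends on finitely many $\eta_i$, and
$$|\Phi(\eta)-\Phi(\eta')|\le\kappa\,\mathbf E|\zeta_0|\sum_j\mathrm{Lip}_j(K)\,|G_j-G_j'|\le\kappa L(K)\,\|\eta-\eta'\|_2 ,$$
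because the convolution $\eta\mapsto G$ has norm at most $\sqrt n$ on $\ell^2$. Gaussian concentration [9] gives $\|\Phi-\mathbf E(\Phi)\|_p\le2\sqrt p\,\kappa L(K)$. Adding the two estimates proves (1).

Next, $\mathbf E(\sin G_0)=e^{-1/2}\sin\theta$, so the covariance of $X^\theta$ is
$$r^\theta(k)=\kappa^2\Big(\mathbf E(\xi_0\xi_k)+e^{-1/2}\sin\theta\;\gamma(k)+\mathbf E(\zeta_0\zeta_k)\,\mathbf E(\sin G_0\sin G_k)\Big).$$
Changing the sign of $\theta$ changes the law of $G$ into that of $-G$, so the last term is even in $\theta$. The two values of $r_a$ therefore differ by
$$\delta=2\kappa^2e^{-1/2}\sin(1/4)\,\Big|\sum_ka_k\gamma(k)\Big| .$$

We conclude by Le Cam's two-point argument [13]. The sample $X_1^\theta,\dots,X_n^\theta$ involves fewer than $2n$ of the $\eta_i$. The relative entropy of its two laws $P_+$ and $P_-$ is thus at most $1/4$. By Pinsker's inequality, $\int\min(dP_+,dP_-)\ge1/2$. For any estimator, the sum of the two mean errors is then at least $\delta/2$, and one of them is at least $\delta/4$. □

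For $t>0$ we use the interpolation norm
$$\|a\|_{(t)}=\inf\{\|a'\|_1+t\|a''\|_2:\ a=a'+a''\}.$$
By the Schwarz inequality,
$$\|a\|_{(t)}\ge\sum_{1\le k\le t^2}|a_k| .\tag{7}$$
Montgomery-Smith [10] proved that there is an absolute constant $c_0\ge1$ such that, for independent symmetric signs $\xi_k$, any nonzero $a\in\ell^2$ and any $t>0$,
$$\mathbf P\Big(\sum_ka_k\xi_k>c_0^{-1}\|a\|_{(t)}\Big)\ge c_0^{-1}e^{-c_0t^2}.\tag{8}$$

**Theorem 3.2.** *Let $n\ge n_0$ and $R=\lfloor n^{1/4}\rfloor$. For any profile $H$ and any square summable $a$,*
$$\mathcal R_n(a,H)\ge\frac c{\sqrt n}\,\big\|(a_1,\dots,a_R)\big\|_{(\sqrt{\log n})}.$$
*If $H$ is bounded and $a$ is supported in $\{1,\dots,R\}$, the reverse inequality holds with a constant depending only on $\sup H$.*

**Proof.** Put $b=(a_1,\dots,a_R)$, which we may assume to be nonzero, and $t=\sqrt{\log n/(4c_0)}$. Let $(\xi_j)$ be independent symmetric signs and define
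$$F_j=\sum_{k=1}^Ra_k\xi_{j+k},\qquad \ell=c_0^{-1}\|b\|_{(t)},\qquad\pi_0=\mathbf P(|F_0|>\ell),$$
$$\zeta_j=\frac{\operatorname{sign}(F_j)\,\mathbf 1_{\{|F_j|>\ell\}}}{\pi_0\sqrt n}.$$
By (8), $\pi_0\ge c_0^{-1}n^{-1/4}$. Hence $|\zeta_j|\le c_0n^{-1/4}$, which is at most one for large $n$. Also $\mathbf E(\zeta_0)=0$ and $\mathbf E|\zeta_0|=n^{-1/2}$.

Let $K$ be a function of the pairs $(\xi_j,\zeta_j)$. Resampling $\xi_i$ changes $\mathcal K$ by at most
$$2\,\mathrm{Lip}_i(K)+2c_0n^{-1/4}\sum_{j=i-R}^{i-1}\mathrm{Lip}_j(K).$$
By Young's inequality, the $\ell^2$ norm of this sequence is at most $(2+2c_0)L(K)$. By (6) and $H\ge1$, Lemma 3.1 applies with $A=2+2c_0$.

The variable $\zeta_0$ depends only on $\xi_1,\dots,\xi_R$. Consequently
$$\sum_ka_k\gamma(k)=\mathbf E(\zeta_0F_0)\ge\frac\ell{\sqrt n}.$$
Since $\|b\|_{(t)}\ge(4c_0)^{-1/2}\|b\|_{(\sqrt{\log n})}$, the lower bound follows.

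For the upper bound, use the unbiased estimator $\sum_ka_k(1-k/n)^{-1}\hat r(k)$, and note that $(1-k/n)^{-1}\le2$ for $k\le R$. Split $a=a'+a''$, with both parts supported in $\{1,\dots,R\}$. By (2), the first part has standard deviation at most $C\|a'\|_1/\sqrt n$. By Lemma 2.1 with $N=1$, $q=2$ and $p=\log n$, the second has standard deviation at most $C'\|a''\|_2\sqrt{\log n/n}$, where $C'$ depends on $\sup H$. □

In particular, absolute summability of the coefficients, which makes the trivial estimate work, is also necessary.

**Corollary 3.3.** *For any profile $H$ and any real sequence $(a_k)_{k\ge1}$,*
$$\sup_{X\in\mathcal C(H)}\mathbf{Var}\Big(\sum_{k=1}^{n-1}a_k\hat r(k)\Big)=O(1/n)\quad\text{if and only if}\quad\sum_k|a_k|<\infty .$$

**Proof.** Sufficiency follows from (2). Conversely, the statistic is an unbiased estimator of $\sum_{k<n}a_k(1-k/n)r(k)$. By Theorem 3.2 and (7), its largest standard deviation is at least $cn^{-1/2}\sum_{k\le\log n}|a_k|$ for large $n$. □

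We can now prove the lower bound announced in the introduction.

**Theorem 3.4.** *For any profile $H$ and any $n\ge\max(n_0,H(2)^2)$,*
$$\inf_{\widehat W}\sup_{X\in\mathcal C(H)}\mathbf E\big|\widehat W(X_1,\dots,X_n)-W(\pi/2)\big|\ge c\,\frac{\Lambda_n(H)}{\sqrt n}.$$
*This remains true if the supremum is restricted to processes which are functions of a finite sliding window of an independent, identically distributed sequence.*

**Proof.** We have $W(\pi/2)=r_a$ with $a_0=\pi/2$ and $a_k=2s_k/k$, where $s_k=\sin(k\pi/2)$. Note that
$$\sum_{k=1}^m|a_k|\ge\sum_{k=1}^m\frac1k\ge\log(m+1).$$
Theorem 3.2 and (7) therefore give the lower bound $c\log\log n/\sqrt n$. It remains to obtain the lower bound $c\log M/\sqrt n$, where
$$M=\inf_{p\ge2}H(p)n^{1/p}\ge1 .$$

Let $\rho=n^{-1/2}$ and $m=\lfloor\min(M^{1/2},n^{1/4})\rfloor$. Let the $\zeta_j$ be independent, equal to $1$ and to $-1$ with probability $\rho/2$ each, and equal to $0$ otherwise. Put $\xi_j=s_k\zeta_{j-k}$, where $k$ is the smallest integer in $[1,m]$ with $\zeta_{j-k}\ne0$. If there is no such integer, put $\xi_j=0$. The pair $(\xi,\zeta)$ is stationary and centred, and $\mathbf E|\zeta_0|=n^{-1/2}$.

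Resampling $\zeta_i$ changes it with probability at most $2\rho$. When this happens, only $\zeta_i$ and $\xi_{i+1},\dots,\xi_{i+m}$ are affected, each by at most $2$. By (6) and Young's inequality,
$$\|\mathcal K-\mathbf E(\mathcal K)\|_p\le2\sqrt p\,(2\rho)^{1/p}(m+1)L(K)\le6\sqrt p\;m\,n^{-1/(2p)}L(K).$$
By the definition of $M$, we have $m\,n^{-1/(2p)}\le H(p)^{1/2}\le H(p)$. So Lemma 3.1 applies with $A=6$.

If $k\le0$ or $k>m$, then $\xi_k$ is independent of $\zeta_0$. If $1\le k\le m$, the sign of $\zeta_0$ influences $\xi_k$ only when $\zeta_1=\dots=\zeta_{k-1}=0$. Therefore $\gamma(k)=\rho(1-\rho)^{k-1}s_k$ for $1\le k\le m$, and $\gamma(k)=0$ for all other $k\ge0$. Since $m\rho\le1/2$,
$$\sum_ka_k\gamma(k)\ge\frac{\log(m+1)}{2\sqrt n}.$$
Finally $M\le H(2)\sqrt n\le n$, so $m+1\ge M^{1/4}$. This gives the required bound.

All the processes constructed above are functions of a finite sliding window of an independent, identically distributed sequence. □

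**Corollary 3.5.** *Let $H$ be a profile and let $\omega_n>0$ satisfy $\omega_n/\Lambda_n(H)\to0$. There is a mixing process in $\mathcal C(H)$ for which*
$$\limsup_{n\to\infty}\frac{\sqrt n\,\mathbf E(I_n)}{\omega_n}=\infty .$$

**Proof.** Choose $n_l\to\infty$ such that $4^{-l}\Lambda_{n_l}/\omega_{n_l}\to\infty$. Apply Theorem 3.4 to the estimator $W_{n_l}(\pi/2)$, and use (3) and $\Lambda_n\to\infty$. If $n_1$ is large enough, we obtain finite-window processes $X^{(l)}\in\mathcal C(H)$ for which $U_l=W_{n_l}(\pi/2)$ satisfies
$$\mathbf E|U_l-\mathbf E(U_l)|\ge c\,\Lambda_{n_l}/\sqrt{n_l}.$$

Take these processes independent and put $X=\sum_{l\ge1}2^{-l}X^{(l)}$. This is a factor of an independent, identically distributed sequence, hence it is mixing. Reveal the processes $X^{(l)}$ one after another. The $l$-th martingale difference of $\mathcal K$ has $L^p$ norm at most $2^{-l}h(p)L(K)$, so $X\in\mathcal C(H)$.

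The process $X-2^{-l}X^{(l)}$ is centred and independent of $X^{(l)}$. Thus, for the periodogram of $X$, the conditional expectation of $W_{n_l}(\pi/2)$ given $X^{(l)}$ is $4^{-l}U_l$ plus a constant. For any constant $b$ we have $\mathbf E|U_l-b|\ge\frac12\mathbf E|U_l-\mathbf E(U_l)|$. Jensen's inequality now gives $\mathbf E(I_{n_l})\ge c\,4^{-l}\Lambda_{n_l}/\sqrt{n_l}$. □

## 4 Couplings and applications

Let $(V_j)$ be a stationary process in $\mathbf R^d$ and let $X_j=g(V_j)$, with $|g|\le1$ and $\mathbf E(X_0)=0$. Let $\mathscr F_t$ be the sigma algebra generated by $V_t^\infty=(V_t,V_{t+1},\dots)$.

Following [6], we consider two processes $Y$ and $Z$ with the law of $V$. They coincide at all times $j\ge1$, and $Y_0$ and $Z_0$ are conditionally independent given this common future. Put $\mathscr G=\sigma(Y_0,Z_0,Y_1^\infty)$. We say that $(Y,Z)$ is a *coupling of the pasts* if the conditional law of $Y$ given $\mathscr G$ is its conditional law given $Y_0^\infty$, and the same holds for $Z$ and $Z_0^\infty$.

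**Theorem 4.1.** *Assume that $\bigcap_t\mathscr F_t$ is trivial. Assume also that there are a coupling of the pasts and constants $B<\infty$ and $\beta>1$ such that, almost surely,*
$$\mathbf E\big(|g(Y_j)-g(Z_j)|\ \big|\ \mathscr G\big)\le B(1+|j|)^{-\beta}\qquad\text{for all }j\le0.\tag{9}$$
*Then $\|I_n\|_2\le C/\sqrt n$ for all $n\ge2$, where $C$ depends only on $B$ and $\beta$.*

**Proof.** Write $y_j=g(Y_j)$ and $z_j=g(Z_j)$. For a bounded function $K$ of finitely many variables, the properties of the coupling show that $\mathbf E(\mathcal K|\mathscr F_0)-\mathbf E(\mathcal K|\mathscr F_1)$ has the same law as
$$\mathbf E\big(K(y)-K(z)\ \big|\ Y_0^\infty\big).\tag{10}$$
If $K$ depends on $x_1,\dots,x_N$, the triviality of the tail gives
$$\mathcal K-\mathbf E(\mathcal K)=\sum_{t\ge1}D_t,\qquad D_t=\mathbf E(\mathcal K|\mathscr F_t)-\mathbf E(\mathcal K|\mathscr F_{t+1}).$$
By stationarity, (9) and (10),
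$$|D_t|\le B\sum_{j\le t}\mathrm{Lip}_j(K)(1+t-j)^{-\beta}.$$
With (5) and Young's inequality, this shows that $X\in\mathcal C(H)$ for a constant $H$. This first step is the argument of [6] and [11]. In particular (2), (3) and (4) hold.

For a quadratic form we can keep the actual gradient instead of its supremum, since
$$Q_a(y)-Q_a(z)=\frac12\sum_j(y_j-z_j)\big(\partial_jQ_a(y)+\partial_jQ_a(z)\big).$$
Fix $p\ge4$ with $\beta'=\beta(1-1/p)>1$. Since $|y_j-z_j|\le2$, the conditional Hölder inequality and (9) give, for $j\le0$ and any $\Psi\in L^p$,
$$\big\|\mathbf E\big(|y_j-z_j|\,|\Psi|\ \big|\ \mathscr G\big)\big\|_p\le C(1+|j|)^{-\beta'}\|\Psi\|_p .$$
Both $y$ and $z$ have the law of $X$, so (4) bounds the $L^p$ norms of the partial derivatives. Applying (10) to the shifts of $K=Q_a$, we obtain
$$\|D_t\|_p\le C\|a\|_2\sum_{j=1}^{\min(t,n)}(1+t-j)^{-\beta'} .$$
By (5) and Young's inequality,
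$$\|\mathcal Q_a-\mathbf E(\mathcal Q_a)\|_p\le C\|a\|_2\sqrt n.\tag{11}$$

Now let $S(u)=\sum_{k=1}^{n-1}\Delta(k)(\sin ku)/k$. Since $\sum_k(\sin ku-\sin kv)^2/k^2\le C|u-v|$, inequality (11) gives
$$\|S(u)-S(v)\|_p\le C|u-v|^{1/2}/\sqrt n .$$
The function $S$ is continuous and vanishes at $0$. Its supremum is therefore bounded by the sum over $l\ge0$ of its largest increment on the $2^l$ dyadic subintervals of $[0,2\pi]$. Hence
$$\big\|\sup_u|S(u)|\big\|_p\le\frac C{\sqrt n}\sum_{l\ge0}2^{l/p-l/2}\le\frac C{\sqrt n}.$$
We conclude with (2) and (3). □

The approximate coupling time $T$ of [6] is the smallest $q\ge1$ such that $\|Y_j-Z_j\|\le(|j|-q+1)^{-2}$ for all $j\le-q$. The exponential inequality is proved there for bounded $V$ under the assumption that $\mathbf E(T^2|\mathscr G)$ is bounded. For Lipschitz $g$, this assumption implies (9) with $\beta=2$. Indeed, for $j<0$ the distance is at most $4/j^2$ on the event $\{T\le|j|/2\}$, and the complement of this event has conditional probability $O(j^{-2})$. Couplings of this kind were constructed for piecewise expanding maps of the interval in [3].

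On the other hand, Corollary 3.5 with $H\equiv1$ and $\omega_n=1$ provides a mixing process which satisfies the exponential inequality, but cannot be represented as in Theorem 4.1.

Theorem 2.2 applies to centred Lipschitz observables of any bounded dynamical system for which a concentration inequality is known. By [5], it gives $\|I_n\|_2=O(\log\log n/\sqrt n)$ for systems modelled by a Young tower with exponential tails, and $\|I_n\|_2=O(\log n/\sqrt n)$ for the non-uniform Young towers considered there when the return time is square integrable.

We do not claim that these rates are optimal for those particular systems. Theorem 3.4 shows that any improvement has to use more than the concentration inequality.
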